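# Unstable modes and the limits of cooperative distributed model predictive control with coupled constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperative distributed model predictive control handles coupled input constraints by letting each controller optimize over an augmented block of inputs. We determine how large the blocks must be when the input constraint set is a polytope, the iterates remain feasible, and the horizon exceeds the total number of unstable modes. For prescribed numbers of unstable modes, the iteration is Pareto optimal for every plant if and only if the blocks cover certain trees formed from the edges of the polytope.

When this condition fails, there are states with different optimal inputs at which every local optimization returns exactly the same answer. No rule for combining these answers then recovers optimality. The worst-case ratio of cooperative to centralized closed-loop cost is also infinite. It follows that, for every polytope that connects the subsystems, a guarantee for all plants and horizons requires one controller to optimize over all inputs. With $r$ shared inequalities and $n$ unstable modes, blocks of $r(n+1)+1$ subsystems suffice, and this number is sharp. A two-tank example shows that the augmentation of Stewart et al. (2010), with feasible iterates, can lose an arbitrarily large factor at any given horizon.

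*Keywords:* Distributed control; Cooperative control; Coupled constraints; Lower bounds; Model predictive control

## 1. Introduction

A large plant is often operated by several model predictive control (MPC) agents whose units draw on a common feed or utility. In *cooperative* distributed MPC, each agent minimizes the plantwide objective over some of the inputs, and the proposals are averaged. Stewart, Venkat, Rawlings, Wright and Pannocchia [1] show that this iteration may be stopped early without loss of stability. They admit open-loop unstable plants by steering the unstable modes to zero within the horizon. If the input constraints are uncoupled, the iterates tend to the centralized solution, called the Pareto optimum.

A shared constraint can stall the iteration. The remedy in [1, Section 5] is *augmentation*: every controller also optimizes over all the coupled inputs. Lemma 15 of [1] asserts that this restores Pareto optimality, and [1] refers to [2] for a more economical augmentation. We ask how small an augmentation can be while retaining the guarantee.

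The answer depends on the unstable modes. Suppose two tanks are filled from one supply and drained by private pumps. The terminal constraint on a tank ties its total inflow to its total outflow. A controller that commands both inlet valves but only one pump therefore cannot change the total supply given to the other tank. When many units share constraints, such ties form chains and trees, and an improvement may require all of the units to move together.

Overlapping Jacobi iterations are also studied by Doan et al. [3,4]. The optimality argument in [3] adds up blockwise optimality conditions, which presupposes that feasible directions split among the blocks. The later paper [4] gives an a posteriori optimality test and a convergence result for a special setting. In optimization, it is well known that a splitting into sparse feasible directions gives convergence, and that $r$ linear coupling constraints call for $r+1$ coordinates at a time [5,6]. Economists have asked the related question of how many traders must meet to reach a Pareto optimum [7,8]. For indivisible goods, Endriss et al. [9], extending work of Sandholm, show that deals among all agents can be necessary. We regard our criterion for stable plants as a form of these known results. What we add is the exact effect of unstable dynamics for every constraint polytope, together with lower bounds that no change of weights, order or iteration count can avoid.

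Section 2 gives two lemmas on block optimization. Section 3 characterizes the Pareto optimal augmentations, and Section 4 shows that all others have unbounded closed-loop loss. Section 5 derives the consequences for block size, including the range of validity of [1, Lemma 15] for polytopes. Section 6 works out the two-tank example. The stability theorems of [1] are not in question.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $'$ for transpose, and $\mathbb I_{l:m}=\{l,\dots,m\}$. The *support* of a vector in $\mathbb R^m$ is the set of indices of its nonzero entries. The support of a trajectory $\mathbf u=(u(0),\dots,u(N-1))\in\mathbb R^{mN}$ is the union of the supports of the $u(k)$, so it is also a subset of $\mathbb I_{1:m}$. A *direction* of an edge of a polytope is a nonzero vector parallel to it. The edge *moves* the inputs in the support of this vector. Trees have *nodes* and *links*.

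## 2. Block optimization over a polytope

We use three standard facts about a polytope $\mathcal P$ [10]:

- The direction space of a face is spanned by the directions of its edges.
- If $\boldsymbol\omega$ is a vertex, then $\mathcal P-\boldsymbol\omega$ lies in the cone generated by the edges leaving $\boldsymbol\omega$.
- Every nonempty face is *exposed* by some $\boldsymbol\nu$, meaning that it is the set of maximizers of $\boldsymbol\nu'\mathbf u$ over $\mathcal P$.

Let $\mathcal P\subset\mathbb R^{mN}$ be a nonempty polytope and $V$ a strictly convex quadratic function. A *block* is a set $G\subseteq\mathbb I_{1:m}$. Its *slice* through $\mathbf v\in\mathbb R^{mN}$ is the set of $\mathbf u\in\mathcal P$ for which $\mathbf u-\mathbf v$ has support in $G$. If the slice is nonempty, the minimizer of $V$ on it is the *response* $\beta_G(\mathbf v)$.

An *augmentation* is any finite family of blocks $G_1,\dots,G_L$. Starting from $\mathbf v^0\in\mathcal P$, the cooperative iteration is

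$$\mathbf v^{p+1}=\sum_{l=1}^L w_l\,\beta_{G_l}(\mathbf v^p),\qquad w_l>0,\quad \sum_{l=1}^L w_l=1. \tag{2.1}$$

**Lemma 1** (*Convergence*). *If the support of each edge direction of $\mathcal P$ lies in some block $G_l$, then (2.1) converges to the minimizer of $V$ on $\mathcal P$.*

This is a version of the usual decomposition argument [5,6], and we prove it in the Appendix. The next lemma is a strong converse. It uses the insensitivity of linear programs to small perturbations, an idea of Mangasarian and Meyer [11], on all slices at once.

**Lemma 2** (*Indistinguishable objectives*). *Let $H>0$, and let $\bar{\mathbf u}_\theta=\bar{\mathbf u}_0+\theta\boldsymbol\delta$, $\theta\in[0,1]$, be an edge of $\mathcal P$. Let $S$ be the support of $\boldsymbol\delta$. There is a vector $\boldsymbol\nu$ for which the functions*

$$V_\theta(\mathbf u)=\tfrac12(\mathbf u-\bar{\mathbf u}_\theta)'H(\mathbf u-\bar{\mathbf u}_\theta)-\boldsymbol\nu'\mathbf u \tag{2.2}$$

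*have the following properties.*

(a) *The minimizer of $V_\theta$ on $\mathcal P$ is $\bar{\mathbf u}_\theta$.*

(b) *On every nonempty slice of every block $G\not\supseteq S$, the minimizer of $V_\theta$ is independent of $\theta\in[0,1]$.*

**Proof.** Let $D$ be the set of unit edge directions of all the slices in (b). Each of them spans the kernel of some set of rows taken from the constraint matrix of $\mathcal P$ and the identity matrix. Hence $D$ is finite. No member of $D$ is parallel to $\boldsymbol\delta$, because its support does not contain $S$.

The vectors that expose the given edge form a nonempty, relatively open cone in $\boldsymbol\delta^\perp$. For each $\mathbf d\in D$, the equation $\boldsymbol\nu'\mathbf d=0$ defines a proper subspace of $\boldsymbol\delta^\perp$. Choose an exposing vector outside these finitely many subspaces, and scale it so that

$$|\boldsymbol\nu'\mathbf d|>|\mathbf d'H(\mathbf u-\tilde{\mathbf u})|\qquad\text{for all }\mathbf d\in D,\quad \mathbf u,\tilde{\mathbf u}\in\mathcal P. \tag{2.3}$$

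The point $\bar{\mathbf u}_\theta$ minimizes both terms of (2.2) on $\mathcal P$, which gives (a).

For (b), let $\boldsymbol\omega$ be a vertex of the slice that maximizes $\boldsymbol\nu'\mathbf u$ on the slice. Every unit edge direction $\mathbf d$ leaving $\boldsymbol\omega$ has $\boldsymbol\nu'\mathbf d\le0$. By (2.3),

$$\nabla V_\theta(\boldsymbol\omega)'\mathbf d=\mathbf d'H(\boldsymbol\omega-\bar{\mathbf u}_\theta)-\boldsymbol\nu'\mathbf d>0 .$$

Thus $\boldsymbol\omega$ minimizes $V_\theta$ on the slice for every $\theta$. □

## 3. Augmented cooperative model predictive control

The edges of the feasible set therefore decide Pareto optimality. In this section we find these edges for the MPC problem.

### 3.1. Definitions

#### 3.1.1. Models and objective function

We use the setting of [1]. The $m$ scalar inputs are divided among $M$ subsystems as $u=(u_1,\dots,u_M)$, and

$$x_{ij}^+=A_{ij}x_{ij}+B_{ij}u_j,\qquad x_i=(x_{i1},\dots,x_{iM}),\qquad i,j\in\mathbb I_{1:M}.$$

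Some $x_{ij}$ may be absent. After absorbing the subsystem weights into $Q_i$ and $R_i$, the stage cost is

$$\ell(x,u)=\tfrac12\sum_{i=1}^M(x_i'Q_ix_i+u_i'R_iu_i).$$

The objective $V(x,\mathbf u)$ is the sum of $N$ stage costs and a terminal penalty, which is the cost of the free response of the stable modes.

#### 3.1.2. Constraints and unstable modes

**Assumption 3.** The input constraint set $\mathbb U\subset\mathbb R^m$ is a polytope with the origin in its interior.

This assumption holds throughout. The *unstable modes of subsystem $j$* are the modes of $\operatorname{diag}(A_{1j},\dots,A_{Mj})$ with eigenvalues of modulus at least one. Their coordinates $z_j$ satisfy $z_j^+=\Lambda_jz_j+\Gamma_ju_j$, with $\Lambda_j$ invertible. The terminal constraint $z_j(N)=0$ reads

$$F_j\mathbf u:=\sum_{k=0}^{N-1}\Lambda_j^{N-1-k}\Gamma_ju_j(k)=-\Lambda_j^Nz_j,\qquad j\in\mathbb I_{1:M}. \tag{3.1}$$

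Let $F$ stack the $F_j$, and let $\mathcal P(z)$ be the polytope of all $\mathbf u\in\mathbb U^N$ satisfying (3.1). For $\mathbf u\in\mathcal P(z)$, the value $V(x,\mathbf u)$ is the infinite-horizon cost of applying $\mathbf u$ followed by zeros. The Pareto optimum $\mathbf u^0(x)$ is the minimizer of $V(x,\cdot)$ on $\mathcal P(z)$.

#### 3.1.3. Admissible plants

A plant, together with its weights, is *admissible* if it meets [1, Assumption 3]. This means that for every $i$:

- the states $(x_{1i},\dots,x_{Mi})$ are stabilizable from $u_i$;
- $R_i>0$ and $Q_i\ge0$;
- $(\operatorname{diag}(A_{i1},\dots,A_{iM}),Q_i)$ is detectable;
- subsystem $i$ has at most $N$ unstable modes.

We sometimes equip a plant with a *preview* of input targets. To each $x_{jj}$ we append a shift register holding $s_j(0),\dots,s_j(N-1)$, refilled with zeros, and an error state $y_j^+=u_j-s_j(0)$. We add $\frac12|y_j|^2$ to the stage cost. The new modes are nilpotent, so admissibility and $\mathcal P(z)$ are unchanged. The objective gains $\frac12|\mathbf u-\mathbf s|^2$ and a term independent of $\mathbf u$.

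#### 3.1.4. Algorithm

At each sample the controllers run (2.1) with objective $V(x,\cdot)$ and polytope $\mathcal P(z)$. The first input of the last iterate is applied. The rest of that iterate, followed by a zero, is the next warm start. We also allow infinitely many iterations, in which case any accumulation point is used.

**Remark 1.** In [1, (5.2d)] the terminal constraint is written only for a controller's own modes. A controller that changes another subsystem's inputs must respect that subsystem's terminal constraint as well. Otherwise the iterates can leave $\mathcal P(z)$, and the argument for stability under early termination does not apply. Our statements about [1] refer to this feasible form of the algorithm.

**Remark 2.** We omit the Lyapunov constraint [1, (5.2e)], which applies only when a subsystem state lies in a small ball. This does not weaken our lower bounds, which use only finitely many samples of the cooperative closed loop. An unweighted, unforced stable mode with a large initial value in each $x_{ii}$ keeps the constraint switched off during those samples.

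### 3.2. Exchange trees

Fix a vector $q=(q_1,\dots,q_M)$ of nonnegative integers, and put $n_q=\sum_jq_j$. An edge of $\mathbb U$ *moves subsystem $j$* if it moves at least one input of that subsystem.

**Definition 4** (*Exchange tree*). A *$q$-tree* is a finite tree with the following data.

(a) Each node carries an edge of $\mathbb U$. Repetition is allowed.

(b) Each link is labeled with a subsystem that is moved by the edges at both of its ends.

(c) The label $j$ is used at most $q_j$ times.

The *support* of the tree is the set of inputs moved by at least one of its nodes. The tree is *saturated* if every subsystem $j$ that it moves is used as a label exactly $q_j$ times.

A node represents a change of the inputs at one time in the horizon. A link represents an unstable mode on which such changes must cancel. A $q$-tree has at most $n_q+1$ nodes.

Every $q$-tree can be saturated without changing its support. If a node moves subsystem $j$ and the label $j$ is not exhausted, attach a copy of that node by a link labeled $j$, and repeat.

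**Definition 5** (*Completeness*). An augmentation is *$q$-complete* if the support of every $q$-tree lies in one of its blocks.

**Lemma 6** (*From edges to trees*). *Suppose each subsystem $j$ has at most $q_j$ unstable modes. Then the support of every edge direction of $\mathcal P(z)$ lies in the support of a $q$-tree.*

**Proof.** Let $\mathbf v$ be in the relative interior of an edge with direction $\boldsymbol\delta$. Let $\mathcal L_k$ be the direction space of the smallest face of $\mathbb U$ containing $v(k)$, and put $\mathcal L=\mathcal L_0\times\dots\times\mathcal L_{N-1}$. A vector $\mathbf d$ belongs to $\mathcal L\cap\ker F$ exactly when $\mathbf v\pm t\mathbf d\in\mathcal P(z)$ for small $t>0$. Therefore

$$\mathcal L\cap\ker F=\operatorname{span}\boldsymbol\delta. \tag{3.2}$$

Choose a basis of each $\mathcal L_k$ from the edge directions of $\mathbb U$. Placing these vectors at their respective times gives a basis of $\mathcal L$. Expand $\boldsymbol\delta=\mathbf d^1+\dots+\mathbf d^\tau$ in this basis, keeping only the nonzero terms. The indices $\alpha\in\mathbb I_{1:\tau}$ are our nodes, and node $\alpha$ carries the edge from which $\mathbf d^\alpha$ came. If $\tau=1$, we are done.

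Otherwise let $C=[F\mathbf d^1\ \cdots\ F\mathbf d^\tau]$. By (3.2) and the independence of the $\mathbf d^\alpha$, the kernel of $C$ is spanned by the vector of ones. Select $\tau-1$ independent rows of $C$. At most $q_j$ of them come from $F_j$, and such a row is nonzero only at nodes that move subsystem $j$.

Each selected row sums to zero. It is thus a linear combination of differences $e_\alpha-e_{\tilde\alpha}$ of unit vectors, where the row is nonzero at both $\alpha$ and $\tilde\alpha$. At least one of these differences lies outside the span of the other selected rows. Replace the row by that difference, and do the same for each row in turn.

We obtain $\tau-1$ independent differences. The corresponding links $\{\alpha,\tilde\alpha\}$ contain no cycle, so they form a spanning tree. Label each link with the subsystem of the row that it replaced. The result is a $q$-tree whose support contains that of $\boldsymbol\delta$. □

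The converse uses the classical relation between generic rank and matchings [12]. Here the powers of the poles play the role of the independent matrix entries.

**Lemma 7** (*From trees to edges*). *Take a saturated $q$-tree, and assign distinct times $k_\alpha\in\mathbb I_{0:N-1}$ to its nodes. There is a nonzero polynomial $\pi$ in the entries of the matrices $(\Lambda_j,\Gamma_j)$, with $\Lambda_j$ of order $q_j$, that has the following property. If $\pi\ne0$ and the $\Lambda_j$ are invertible, then some $\mathcal P(z)$ has an edge whose direction $\boldsymbol\delta$ satisfies:*

(a) *$\delta(k_\alpha)$ is a direction of the edge carried by $\alpha$, for every node $\alpha$;*

(b) *$\delta(k)=0$ at all other times.*

*In particular, $\boldsymbol\delta$ and the tree have the same support.*

**Proof.** Suppose there are $\tau$ nodes. Let $d^\alpha$ be a direction of the edge at node $\alpha$, and let $\mathbf d^\alpha$ be the trajectory equal to $d^\alpha$ at time $k_\alpha$ and zero elsewhere. In $[F\mathbf d^1\ \cdots\ F\mathbf d^\tau]$, the rows of the subsystems that the tree does not move are zero. Delete them and call the result $C$. By saturation, $C$ has $\tau-1$ rows, and the rows of subsystem $j$ can be indexed by the links labeled $j$. Let $\pi$ be the product of the $\tau$ maximal minors of $C$, with $\pi=1$ if $\tau=1$.

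We show that no minor vanishes identically. Choose vectors $\gamma_j$ such that $\gamma_j'd_j^\alpha\ne0$ whenever $d_j^\alpha\ne0$. Let every row of $\Gamma_j$ equal $\gamma_j'$. Let $\Lambda_j$ be diagonal, with one indeterminate $\lambda_l$ for each link $l$ labeled $j$. For such a link,

$$C_{l\alpha}=\lambda_l^{N-1-k_\alpha}\,\gamma_j'd_j^\alpha .$$

Delete a column $\alpha_0$ and expand the determinant over the bijections from links to remaining nodes. Since the $k_\alpha$ are distinct, different bijections give different monomials. The bijection that sends each link to its end farther from $\alpha_0$ has a nonzero coefficient, by Definition 4(b). Hence every minor, and so $\pi$, is a nonzero polynomial.

Now suppose $\pi\ne0$. By Cramer's rule, $\ker C$ is spanned by a vector $t$ with no zero entry. Let $\Phi$ be the face of $\mathbb U^N$ whose factor at time $k_\alpha$ is the edge at node $\alpha$, and whose other factors are arbitrary vertices. Take $\mathbf v$ in the relative interior of $\Phi$, and set $z_j=-\Lambda_j^{-N}F_j\mathbf v$. Then $\Phi\cap\mathcal P(z)$ is a face of $\mathcal P(z)$ whose direction space is spanned by $\boldsymbol\delta=\sum_\alpha t_\alpha\mathbf d^\alpha$. □

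### 3.3. Pareto optimality

**Theorem 8** (*Characterization*). *Let Assumption 3 hold and let $N>n_q$.*

(a) *Suppose the augmentation is $q$-complete. For every admissible plant with at most $q_j$ unstable modes in subsystem $j$, iteration (2.1) converges to $\mathbf u^0(x)$ from every feasible initial guess.*

(b) *Suppose the augmentation is not $q$-complete. There is a nonzero polynomial $\pi$ in the entries of $(\Lambda_j,\Gamma_j)$ with the following property. Take any admissible plant with exactly $q_j$ unstable modes in subsystem $j$ and $\pi\ne0$, and equip it with a preview. Then there is a segment of states $x_\theta$, $\theta\in[0,1]$, differing only in the preview, such that:*

- *the first inputs of the trajectories $\mathbf u^0(x_\theta)$ are pairwise distinct;*
- *every response of every block, on every nonempty slice, is independent of $\theta$.*

*Consequently, the convergence statement in (a) holds if and only if the augmentation is $q$-complete.*

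**Proof.** Part (a) follows from Lemmas 1 and 6, and does not need $N>n_q$.

For (b), take a $q$-tree whose support $S$ lies in no block, and saturate it. It has at most $N$ nodes. Assign distinct times to them, one of which is $0$. Lemma 7 gives $\pi$, a value of $z$, and an edge $\bar{\mathbf u}_\theta=\bar{\mathbf u}_0+\theta\boldsymbol\delta$ of $\mathcal P(z)$ such that $\boldsymbol\delta$ has support $S$ and $\delta(0)\ne0$.

Fix all of the state except the targets $\mathbf s$, with the unstable modes equal to $z$. Up to a term independent of $\mathbf u$,

$$V(x,\mathbf u)=\tfrac12\mathbf u'H\mathbf u+(\mathbf g-\mathbf s)'\mathbf u,$$

where $H>0$ and $\mathbf g$ do not depend on $\mathbf s$. Take $\boldsymbol\nu$ from Lemma 2, and let $x_\theta$ have the targets $\mathbf s=\mathbf g+H\bar{\mathbf u}_\theta+\boldsymbol\nu$. The objective is then (2.2) up to a constant, and Lemma 2 gives both properties.

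Plants of the kind required in (b) exist. The controllable pairs $(\Lambda_j,\Gamma_j)$ with all eigenvalues outside the unit circle form a nonempty open set, on which $\pi$ cannot vanish identically. Choose such pairs with $\pi\neq0$, and take $x_{jj}=z_j$ with identity weights. From any fixed feasible initial guess, (2.1) generates the same sequence for all $\theta$, so it converges to $\mathbf u^0(x_\theta)$ for at most one $\theta$. □

**Remark 3.** Part (b) applies to every procedure that knows the plant and $z$ but learns about the remaining state only through responses. The procedure may query infeasible trajectories, extrapolate, use memory, randomize, or employ a coordinator. Its output has the same distribution at $x_0$ and $x_1$. At one of these two states, the expected error in its first input is therefore at least $|\delta(0)|/2$, regardless of the number of queries.

**Remark 4.** The plant in the last paragraph of the proof has no coupling in its dynamics or its cost. The shared input constraints and the local terminal constraints produce the obstruction on their own.

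## 4. Closed-loop performance

An incomplete augmentation might still be expected to come within a constant factor of centralized performance. We show that it has no such guarantee.

Let $J$ and $J^0$ be the sums $\sum_{t\ge0}\ell(x(t),u(t))$ under cooperative and centralized MPC, respectively, from the same initial state. Passing to the warm start lowers $V$ by exactly the stage cost just incurred. Hence $J^0\le V(x,\mathbf u)$ for every feasible $\mathbf u$ at the initial state $x$.

**Theorem 9** (*Unbounded loss*). *Let Assumption 3 hold, let $N>n_q$, and suppose the augmentation is not $q$-complete. For every $K>0$ there are an admissible plant with at most $q_j$ unstable modes in subsystem $j$, an initial state, and a feasible initial guess such that*

$$J>KJ^0$$

*for all weights $w_l$ and all finite or infinite iteration counts.*

**Proof.** We build a time-invariant cost that nearly vanishes at one feasible trajectory $\mathbf s$, while the iteration is trapped at another, $\mathbf v=\mathbf s+\boldsymbol\delta$.

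*Step 1: the face.* Among the $q$-trees whose support lies in no block, take one with the fewest nodes. Call its support $S$.

If it has a single node, carrying the edge $E$, use no unstable modes. Put $\mathcal P=\mathbb U^N$ and $\Phi=E^N$. Take distinct $\mathbf s,\mathbf v\in\Phi$ that differ only at time $0$, and let $h$ be any input in $S$.

If it has several nodes, deleting a leaf must shrink the support, by minimality. So the leaf moves an input $h$ that no other node moves. Assign distinct times to the nodes, with this leaf at time $0$ and another node at time $N-1$. Let $\tilde q_j\le q_j$ count the links labeled $j$, so that the tree is a saturated $\tilde q$-tree. Choose controllable pairs $(\Lambda_j,\Gamma_j)$ of order $\tilde q_j$, with all eigenvalues outside the unit circle, to which Lemma 7 applies. Let $\Phi$ be the resulting edge of $\mathcal P=\mathcal P(z)$, and let $\mathbf s,\mathbf v$ be its endpoints.

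In both cases $\Phi$ is a face of $\mathcal P$, and every nonzero vector in its direction space has support $S$. Moreover, entry $h$ of $\boldsymbol\delta=\mathbf v-\mathbf s$ is nonzero at time $0$ and zero at all later times.

Let $\boldsymbol\nu$ expose $\Phi$. Let $\mathcal K$ be the union, over the blocks, of the cones of feasible directions at $\mathbf v$ in the slices through $\mathbf v$. A nonzero $\mathbf d\in\mathcal K$ has $\boldsymbol\nu'\mathbf d\le0$. Equality would make $\mathbf d$ parallel to $\Phi$ and would put $S$ inside a block. Since the cones are closed, there is $\kappa>0$ with

$$-\boldsymbol\nu'\mathbf d\ge\kappa|\mathbf d|\qquad\text{for all }\mathbf d\in\mathcal K. \tag{4.1}$$

*Step 2: the filter.* Extend finite sequences by zero, and write $*$ for convolution in time. For $\mathbf y\in\mathbb R^{mN}$, let $\xi(\mathbf y)$ be the scalar sequence formed by entry $h$ of $\mathbf y$, divided by entry $h$ of $\delta(0)$. Then $\xi(\boldsymbol\delta)$ is the unit impulse. Define

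$$Z\mathbf y=\mathbf y-\boldsymbol\delta*\xi(\mathbf y)\in\mathbb R^{m(2N-1)}.$$

The kernel of $Z$ is the direction space of $\Phi$. For a single node, $Z\mathbf y=0$ says exactly that each $y(k)$ is a multiple of $\delta(0)$. For several nodes, suppose the last nonzero entry of $\xi(\mathbf y)$ occurs at a time $k\ge1$. Then $(Z\mathbf y)(N-1+k)$ is a nonzero multiple of $\delta(N-1)\neq0$. Hence $Z\mathbf y=0$ exactly when $\mathbf y$ is a multiple of $\boldsymbol\delta$.

Since $\boldsymbol\nu$ is orthogonal to $\ker Z$, there is $\boldsymbol\mu$ with $Z'\boldsymbol\mu=-\boldsymbol\nu$. For $\eta>0$, put

$$W\mathbf y=Z\mathbf y+\eta\,\boldsymbol\mu*\xi(\mathbf y).$$

This is a causal time-invariant filter with lags $0,\dots,2N-2$, and $W\boldsymbol\delta=\eta\boldsymbol\mu$. For every $\mathbf d\in\mathbb R^{mN}$,

$$(W\boldsymbol\delta)'W\mathbf d=-\eta\,\boldsymbol\nu'\mathbf d+\eta^2\boldsymbol\mu'\big(\boldsymbol\mu*\xi(\mathbf d)\big). \tag{4.2}$$

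*Step 3: the plant.* Place $z_j$ in $x_{jj}$. In $x_{1j}$, place a shift register initialized with the targets $\mathbf s_j$. Also place there a register, initially zero, that stores the last $2N-1$ errors $y_j(t)=u_j(t)-s_j(t)$. All registers are nilpotent.

Both $y(t)$ and $(W\mathbf y)(t)$ are fixed linear functions of $x_1(t+1)$. We may therefore choose the weights so that the stage cost at time $t$ is

$$\tfrac12|(W\mathbf y)(t-1)|^2+\tfrac12\eta^2|y(t-1)|^2+\tfrac12\varepsilon\big(|z(t)|^2+|u(t)|^2\big),$$

with $\varepsilon>0$. The plant is admissible, because its unstable modes are controllable and positively weighted. On $\mathcal P$,

$$V(x,\mathbf u)=\tfrac12|W(\mathbf u-\mathbf s)|^2+\tfrac12\eta^2|\mathbf u-\mathbf s|^2+\varepsilon\tilde V(\mathbf u),$$

where the quadratic $\tilde V$ does not depend on $\eta$ or $\varepsilon$.

*Step 4: the costs.* By (4.1) and (4.2), there is a constant $c>0$, independent of $\eta$ and $\varepsilon$, such that

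$$\nabla_{\mathbf u}V(x,\mathbf v)'\mathbf d\ge(\kappa\eta-c\eta^2-c\varepsilon)|\mathbf d|\qquad\text{for all }\mathbf d\in\mathcal K.$$

Fix $\eta=\kappa/(2c)$. For all sufficiently small $\varepsilon$ the coefficient is positive, so every response to $\mathbf v$ is $\mathbf v$ itself. With $\mathbf v$ as initial guess, the controllers apply $v(0)$, and the next stage cost gives $J\ge\frac12\eta^2|\delta(0)|^2>0$. On the other hand, $J^0\le V(x,\mathbf s)=\varepsilon\tilde V(\mathbf s)$. Taking $\varepsilon$ small proves the claim. □

## 5. Size of the augmentation

For $N>n_q$, Theorems 8 and 9 leave two possibilities. Either an augmentation always reaches the Pareto optimum, or its worst-case loss is unbounded. We now determine which augmentations are of each kind.

Join two subsystems if some facet-defining inequality of $\mathbb U$ involves inputs of both. Call the connected components of this graph *clusters*.

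**Corollary 10** (*Centralization*). *An augmentation is $q$-complete for every $q$ if and only if, for each cluster, some block contains all inputs of that cluster. Otherwise it is incomplete for some $q$ with $n_q\le m-1$, and Theorems 8(b) and 9 apply at every horizon $N\ge m$.*

**Proof.** The polytope $\mathbb U$ is a product over the clusters. Each edge, and hence each tree, moves inputs of one cluster only. This proves sufficiency.

For necessity we grow a tree whose support is all the inputs of a given cluster. Every input is moved by some edge, because the edge directions span $\mathbb R^m$. Start with any edge that moves an input of the cluster, and suppose the current support $S$ is not yet the whole cluster.

If a subsystem moved by the tree has an input outside $S$, attach an edge that moves this input, using that subsystem as the label.

Otherwise $S$ consists of whole subsystems. By connectedness, some facet normal has nonzero parts both on $S$ and off $S$. If every edge direction of that facet were supported on one side, these directions would all be orthogonal to both parts. They would then span at most $m-2$ dimensions, whereas a facet has dimension $m-1$. So some edge moves inputs on both sides. Attach it through a subsystem in $S$ that it moves.

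Each step adds an input, so the final tree has at most $m-1$ links. Let $q_j$ count the links labeled $j$. □

Sparsity of the constraints is thus of no help for a guarantee over all admissible plants. Even if each inequality involves only two neighbors in a chain, one controller must solve the entire centralized problem.

The augmentation of [1] starts from a factorization $\mathbb U=\mathbb U_{U1}\times\dots\times\mathbb U_{UM}\times\mathbb U_C$. Block $G_i$ consists of the *private* inputs of subsystem $i$, constrained by $\mathbb U_{Ui}$, and all inputs constrained by $\mathbb U_C$. Call two subsystems *adjacent* if one edge of $\mathbb U$ moves both.

**Corollary 11** (*The augmentation of [1]*). *This augmentation fails to be $q$-complete if and only if there are distinct subsystems $j_0,\dots,j_n$, with $n\ge1$, such that consecutive ones are adjacent, every $q_{j_k}\ge1$, and both $j_0$ and $j_n$ have private inputs.*

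For polytopes, the conclusion of [1, Lemma 15] is therefore correct if at most one subsystem has unstable modes. It can fail as soon as two do.

**Corollary 12** (*Shared resources*). *Suppose $\mathbb U$ is defined by inequalities that each involve a single subsystem, together with $r\ge1$ further inequalities. The augmentation with one block for each group of*

$$\min\{M,\ r(n_q+1)+1\}$$

*subsystems is $q$-complete. Conversely, for every $r\ge1$ and $n\ge0$ there are such a polytope with $M=r(n+1)+1$ and a vector $q$ with $n_q=n$, for which every $q$-complete augmentation has a block containing all inputs.*

The case $n_q=0$ is the familiar number $r+1$. In the worst case each unstable mode adds $r$ subsystems.

**Corollary 13** (*Complexity*). *Deciding whether an augmentation is $q$-complete is coNP-hard. This holds even if $\mathbb U$ is a product of triangles, every $q_j=1$, and there is one block per subsystem.*

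Corollaries 11–13 are proved in the Appendix.

## 6. Example

Theorem 9 uses a specially chosen cost and initial guess. The following plant has six states and no coupling in its dynamics or cost, and its controllers start from the zero trajectory.

Two tanks have levels $z_i$, inflows $a_i$ from a common supply, and private outflows $b_i$, all in deviation variables. Each inflow should follow a decaying demand $s_i$:

$$z_i^+=z_i+a_i-b_i,\qquad s_i^+=\sigma s_i,\qquad y_i^+=a_i-s_i,\qquad i\in\mathbb I_{1:2}.$$

The constraints and stage cost are

$$a_1,a_2\ge-1,\qquad a_1+a_2\le2,\qquad |b_i|\le\bar b,$$

$$\ell=\tfrac12\big(y_1^2+Ky_2^2+z_1^2+z_2^2+\varepsilon|u|^2\big).$$

Given a horizon $N\ge1$ and a weight $K\ge1$, set

$$\sigma=1-\frac1{144N},\qquad \bar V=\frac{36+9K}{2(1-\sigma^2)},\qquad \varepsilon=\frac1{8\bar V},\qquad \bar b=5\bar V .$$

The plant is admissible, with one integrator in each subsystem. The initial state is $z=y=0$ and $s=(6,3)$. The zero trajectory is feasible and has cost $\bar V$.

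### 6.1. Distributed control

Following [1], controller 1 optimizes over $(a_1,a_2,b_1)$ and controller 2 over $(a_1,a_2,b_2)$. Each controller commands every input that appears in the shared constraint.

**Proposition 14.** *Starting from the zero trajectory, for all weights and all finite or infinite iteration counts,*

$$J\ge\tfrac32KN,\qquad J^0\le3600N .$$

*In particular, $J/J^0\to\infty$ as $K\to\infty$, for every $N$.*

### 6.2. Performance

**Proof of Proposition 14.** Neither a response, nor averaging, nor the warm start increases $V$. All iterates and responses thus have cost at most $\bar V$. They satisfy $\frac12\varepsilon|u(k)|^2\le\bar V$, so

$$|u(k)|\le4\bar V<\bar b,\qquad \varepsilon|u(k)|\le\tfrac12 .$$

Put $T=12N$, and consider a response of controller 1 at a time $t<T$. Throughout its horizon, $s_1\ge6(1-13/144)>5$. Suppose $a_1(k)+a_2(k)<2$ at some stage $k$. Raising $a_1(k)$ and $b_1(k)$ by the same small amount is feasible and leaves the levels unchanged. Since $a_1(k)\le3$, the derivative of the cost in this direction is

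$$a_1(k)-s_1(t+k)+\varepsilon\big(a_1(k)+b_1(k)\big)<3-5+1<0 .$$

This contradicts optimality. The response therefore has $a_1(k)+a_2(k)=2$ at every stage.

Let $\Sigma_i=\sum_{k=0}^{N-1}a_i(k)$ be the planned supply to tank $i$. The terminal constraint gives $\Sigma_i=\sum_kb_i(k)-z_i$. Controller 2 cannot change $b_1$, so it preserves $\Sigma_1$. Controller 1 preserves $\Sigma_2$ and returns $\Sigma_1=2N-\Sigma_2$, which is at least the previous value of $\Sigma_1$. Hence no iteration before time $T$ decreases $\Sigma_1$.

The supply already delivered to tank 1 plus the supply planned for it starts at zero, and the warm start leaves this total unchanged. It is therefore nonnegative at time $T$. Because $\Sigma_1\le3N$, the applied inputs satisfy

$$\sum_{t<T}a_1(t)\ge-3N,\qquad \sum_{t<T}a_2(t)\le2T+3N=\tfrac94T .$$

For $t<T$ we have $s_2(t)\ge3(1-1/12)=11/4$. The mean of $s_2-a_2$ over these samples is thus at least $1/2$. The Cauchy–Schwarz inequality gives $J\ge KT/8=\frac32KN$.

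For centralized MPC, define

$$\hat\ell=\tfrac12\big((a_1-s_1)^2+K(a_2-s_2)^2+|z|^2+\varepsilon|u|^2\big).$$

Since $y(0)=0$, we have $J^0=\sum_t\hat\ell(t)$. On feasible trajectories, $V$ differs from the sum of $N$ terms $\hat\ell$ by a quantity independent of $\mathbf u$. Let $\hat V(t)$ be the minimum of that sum at time $t$ of the centralized closed loop.

The input $a=b=\sigma^t(-1,3)$ lies in $\mathbb U$ and keeps the levels at zero if they start there. At zero levels its cost $\hat\ell$ is

$$\psi(t)=\tfrac12(49+20\varepsilon)\sigma^{2t}\le25\sigma^{2t}.$$

Using this input over the first horizon gives $\hat V(0)\le\sum_{t<N}\psi(t)$. Appending it to a shifted optimal trajectory gives

$$\hat V(t+1)\le\hat V(t)-\hat\ell(t)+\psi(t+N).$$

Summing these inequalities yields $J^0\le\sum_{t\ge0}\psi(t)\le25/(1-\sigma)=3600N$. □

For $K>2400$ the two closed loops differ even with infinitely many iterations. At some sample, then, the augmented iteration does not converge to the Pareto optimum. Both controllers minimize an objective that strongly favors tank 2, but neither can transfer supply to it from tank 1.

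## 7. Conclusion

For polytopic input constraints and horizons longer than the total number of unstable modes, exchange trees determine exactly which augmentations make cooperative MPC Pareto optimal. Every other augmentation admits indistinguishable states and unbounded closed-loop loss. With $r$ shared inequalities, blocks of $r(n_q+1)+1$ subsystems suffice. Over the whole class of plants admitted in [1], each cluster must be optimized centrally.

The lower bounds are worst-case statements, and the plants that attain them depend on the horizon. They concern controllers that minimize the plantwide objective over feasible slices. They do not cover methods that alter the local objectives through prices [13] or that relax the terminal constraint. The positive results are proved for polytopes only, and we leave general convex constraint sets open.

## Appendix A. Further proofs

**Proof of Lemma 1.** By convexity the iterates stay in $\mathcal P$, and

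$$V(\mathbf v^p)-V(\mathbf v^{p+1})\ge\sum_lw_l\big(V(\mathbf v^p)-V(\beta_{G_l}(\mathbf v^p))\big), \tag{A.1}$$

where every term on the right is nonnegative. Suppose an accumulation point $\bar{\mathbf v}$ differs from the minimizer $\mathbf u^0$. Then $\nabla V(\bar{\mathbf v})'(\mathbf u^0-\bar{\mathbf v})<0$.

Describe $\mathcal P$ by finitely many inequalities. Let $\Phi$ be the smallest face containing $\bar{\mathbf v}$, and let $\boldsymbol\omega$ be a vertex of $\Phi$. Write

$$\mathbf u^0-\bar{\mathbf v}=(\mathbf u^0-\boldsymbol\omega)+(\boldsymbol\omega-\bar{\mathbf v}).$$

The first term is a nonnegative combination of edge directions leaving $\boldsymbol\omega$. These increase no constraint active at $\bar{\mathbf v}$, since such constraints are also active at $\boldsymbol\omega$. The second term is a nonnegative combination of suitably oriented edge directions of $\Phi$, along which these constraints are constant. Hence some edge direction $\mathbf d$ increases no constraint active at $\bar{\mathbf v}$ and has $\nabla V(\bar{\mathbf v})'\mathbf d<0$.

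The remaining constraints are slack near $\bar{\mathbf v}$. So there are $t,\kappa>0$ such that all $\mathbf v\in\mathcal P$ near $\bar{\mathbf v}$ satisfy

$$\mathbf v+t\mathbf d\in\mathcal P,\qquad V(\mathbf v+t\mathbf d)\le V(\mathbf v)-\kappa .$$

The support of $\mathbf d$ lies in some $G_l$. By (A.1), the cost falls by at least $w_l\kappa$ infinitely often, which is impossible. Every accumulation point is therefore $\mathbf u^0$, and compactness gives convergence. □

**Proof of Corollary 11.** A set of inputs lies in no $G_i$ exactly when it contains private inputs of two different subsystems. Since $\mathbb U$ is a product, an edge that moves a private input of subsystem $i$ moves no other subsystem.

Suppose a $q$-tree moves private inputs of $i$ and of $j\ne i$. Follow the path between the corresponding nodes. Its first label is $i$, its last label is $j$, and consecutive labels are equal or adjacent. Removing loops from this list of labels gives the required sequence.

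Conversely, given the sequence, form a path whose nodes carry a private edge of $j_0$, then an edge moving $j_{k-1}$ and $j_k$ for each $k\in\mathbb I_{1:n}$, and finally a private edge of $j_n$. With the labels $j_0,\dots,j_n$, this is a $q$-tree whose support lies in no block. □

**Proof of Corollary 12.** Suppose an edge with direction $d$ moves $k$ subsystems. The vectors $(t_1d_1,\dots,t_Md_M)$, $t\in\mathbb R^M$, form a space of dimension $k$. The normal of each single-subsystem inequality active along the edge vanishes on this space. The other active inequalities impose at most $r$ equations. Since the edge has dimension one, $k\le r+1$.

Build a tree by attaching one node at a time. Each new node shares a subsystem with an earlier node, so it adds at most $r$ subsystems. A $q$-tree thus moves at most $r+1+rn_q$ subsystems, which proves the first claim.

For the second claim, take $M=r(n+1)+1$ single-input subsystems, numbered $0,\dots,r(n+1)$. Let $e_1,\dots,e_r$ be the unit vectors of $\mathbb R^r$ and $\mathbf 1$ their sum. Put $g_{kr+i}=e_i$ for $1\le i\le r-1$. Put $g_{kr}=\mathbf 1$ for even $k$ and $g_{kr}=e_r$ for odd $k$. The set

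$$\mathbb U=\Big\{u:\ u_j\ge-1\text{ for all }j,\quad \sum_jg_j(u_j+1)\le(M+1)\mathbf 1\Big\}$$

satisfies Assumption 3.

For each $k\in\mathbb I_{0:n}$, the columns indexed by $\mathbb I_{kr:(k+1)r}$ are $e_1,\dots,e_r$ and $\mathbf 1$. Set all other inputs to $-1$, and make the $r$ shared inequalities active. On this face, $u_j+1$ takes a value $t\in[0,M+1]$ at the column $\mathbf 1$ and the value $M+1-t$ at the other $r$ columns. The face is therefore an edge that moves exactly these $r+1$ subsystems.

Join the $n+1$ edges in order, using the labels $r,2r,\dots,nr$. Set $q_j=1$ for these labels and $q_j=0$ otherwise. The resulting $q$-tree moves every input. □

**Proof of Corollary 13.** We reduce from the Hamiltonian path problem, which is NP-complete [14]. Take a graph on $M\ge2$ vertices, none of them isolated, and regard its vertices as subsystems. For each pair of neighbors, give one new input to each of the two, and constrain this pair of inputs to the triangle

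$$\{(a,\tilde a):\ a,\tilde a\ge-1,\ a+\tilde a\le2\}.$$

Let $\mathbb U$ be the product of these triangles, and put $q_j=1$ for all $j$. Let $G_i$ contain all inputs except those of subsystem $i+1$, counted modulo $M$. The augmentation is incomplete exactly when some $q$-tree moves every subsystem.

An edge of $\mathbb U$ moves one subsystem or two neighbors. The labels of a $q$-tree are distinct, so each node has at most two links and the tree is a path. A tree with one node moves the vertices of a path in the graph. In a longer tree, each interior node moves exactly its two labels, so the labels form a path in the graph. Each end node contributes at most one further subsystem, which is a neighbor of the corresponding end of this path. In all cases the subsystems moved are the vertices of a path in the graph.

Conversely, a Hamiltonian path gives a $q$-tree that moves every subsystem. Its nodes carry the slanted sides of the triangles along the path, and its labels are the interior vertices. Hence the augmentation is incomplete if and only if the graph has a Hamiltonian path. □
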